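# Limits of Rotating and Thresholding: Worst-Case Bounds for Sparse Proximate Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse proximate factors replace each of $K$ latent factors by a portfolio of the $m$ units with the largest loadings, possibly after a rotation. This paper bounds what the best rotation can guarantee. Suppose that the factors are equally strong, the errors are white, and $K$ is large. Let $\gamma=m/\sigma_e^2$ be the signal-to-noise ratio of a portfolio, and let $c>0$ denote a small absolute constant. Consider hard thresholding, with ties broken by a priority order on the loading vectors. For every $m$, the worst-case loss in generalized correlation under the best orthogonal rotation is of order $K/\log\gamma$, up to a factor $\log K$, when $K\le\gamma\le 2^{cK}$. For larger $\gamma$ it is $e^{\Theta(K)}/\gamma$. In the same examples, other portfolios of $m$ units lose at most $K/\gamma$. If the ties and the weights on the selected units are also optimized, a worst-case loss of at least $cK/(m\log\gamma)$ remains, provided that $\gamma\ge K$ and $m^3\log K\,\log^2\gamma\le cK$.

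**Keywords:** Factor Analysis, Sparse Weights, Factor Rotation, Generalized Correlation, Lower Bounds

**JEL classification:** C38, C55

## 1 Introduction

Latent factors are usually interpreted through their largest loadings, often after a rotation. Pelger and Xiong (2018) turn this practice into an estimator. They keep the $m$ largest loadings of each factor and call the resulting portfolios proximate factors. Accuracy is measured by the generalized correlation $\rho\in[0,K]$ with the population factors.

With one factor, the loss $1-\rho$ is at most $1/\gamma$, where $\gamma$ is the signal-to-noise ratio of a portfolio. With $K$ factors one would hope for $K/\gamma$. The multi-factor bounds of Pelger and Xiong have this form, multiplied by a term that measures how well the selected units are separated across factors. They suggest that separation is needed only for the proofs, and that a rotation can relax it. This leaves a question: what can be guaranteed without separation, if the rotation is chosen as well as possible?

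We show that the guarantee is far weaker than $K/\gamma$. We construct bounded loading distributions with identity second moment for which *every* rotation misses many factors almost completely. For example, take $m=1$ and $\gamma=K^2$. Some $K$ units then replicate the factors with total loss at most $1/K$. Yet after any rotation, the units with the largest loadings have a loss of at least order $K/\log K$.

We obtain three results, all for large $K$, equally strong factors and white errors.

First, we treat hard thresholding with ties broken by a priority order on the loading vectors. For every $m$, the worst-case loss of the best rotation is at least of order $K/\log\gamma$ on the range $K\le\gamma\le2^{cK}$. A pivoted rotation attains this rate up to a factor $\log K$. The signal-to-noise ratio needed to guarantee a loss below $1/2$ is $e^{\Theta(K)}$.

Second, we allow arbitrary tie-breaking and arbitrary weights on the selected units. This covers soft thresholding and refitting. The lower bound persists, divided by $m$, as long as $m^3\log K\log^2\gamma\le cK$.

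Third, the bound for arbitrary weights carries over to estimated loadings and data-dependent rotations in Gaussian panels.

The construction faces three difficulties. It must control a continuum of rotations. We do this by arranging the units in layers of very different scales, so that orthogonality imposes quotas on the layers. Next, a weak layer must stay hidden behind the stronger ones, so it can be linked to them only through a contraction. Errors must nevertheless grow from layer to layer. Finally, they must grow for all selections that meet the quotas, including those that give up some factors to save others. We prove this by bounding high negative moments of a volume.

Our work relates to the literature on rotating and truncating principal components. Cadima and Jolliffe (1995) warn that truncated loadings can mislead. Hu, Pan, Wang and Wu (2014) alternate rotation and truncation, with guarantees that are informative when truncation changes the loadings little. Magdon-Ismail and Boutsidis (2015) bound from below the total number of variables that any sparse encoder needs. Our bounds concern the selection rule, in models where very few variables suffice. We know of no earlier result of this kind that holds over all rotations.

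The closest results come from numerical linear algebra. For $m=1$, the pivoted QR factorization of Businger and Golub (1965) is thresholding after one particular rotation. Kahan (1966) shows that it can be exponentially ill conditioned. Chen, Liu, He and Dong (2026) show this for matrices with orthonormal rows, which is our normalization. Like them, we restore the normalization with vectors too small to be selected. These examples defeat one algorithm, whereas ours defeat all rotations at once, and in many directions. Bansal and Xu (2026) obtain large gaps for optimal design when quotas are imposed from outside. Here the quotas must be produced by the loadings themselves.

The proof uses several classical ideas: a Gaussian construction with a union bound in the manner of Gluskin (1981), unique neighbors in sparse random graphs, and the chi-square factorization of Gaussian volumes, as in Newman (1986).

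Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model Setup

### 2.1 Estimator

We observe $X_t=\Lambda F_t+e_t\in\mathbb R^N$ for $t=1,\dots,T$. The loading matrix $\Lambda\in\mathbb R^{N\times K}$ has rows $\lambda_i^\top$. Let $P=(v_1,\dots,v_K)$ be an orthogonal matrix. For each $j$, select $m$ units with the largest values of $|\langle\lambda_i,v_j\rangle|$. Column $j$ of the weight matrix $W\in\mathbb R^{N\times K}$ is supported on these units. The proximate factors are $W^\top X_t$, and only their span matters.

We consider three increasingly flexible rules.

* **Rule I.** Column $j$ is $\Lambda v_j$ restricted to the selected units and scaled to length one. Ties are broken by a priority order on the distinct loading vectors: all copies of one vector precede all copies of the next. The order is arbitrary and may depend on $j$.
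* **Rule II.** The weights are the same, and ties are broken in any way.
* **Rule III.** Ties are broken in any way, and the weights on the selected units are arbitrary.

Rules I and II agree if $m=1$, and for every rotation without ties between distinct loading vectors. Rule II also lets the analyst create ties on purpose and use them to hedge. Rule III includes soft thresholding that keeps at most $m$ units.

### 2.2 Assumptions

**Assumption 1.** $F_t$ and $e_t$ are centered and uncorrelated, with covariance matrices $I_K$ and $\sigma_e^2I_N$. We write $\gamma=m/\sigma_e^2$.

**Assumption 2.** $\Lambda^\top\Lambda/N=I_K$ and $N\ge m$.

Assumption 1 holds throughout. Let $\Pi_W$ be the orthogonal projection onto the column space of $W$, and let $J=\Lambda^\top\Pi_W\Lambda$ have eigenvalues $\nu_1\le\dots\le\nu_K$. The linear projection of $F_t$ on $W^\top X_t$ has covariance $J(J+\sigma_e^2I)^{-1}$. The squared canonical correlations and the generalized correlation are therefore

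$$\rho_k=\frac{\nu_k}{\nu_k+\sigma_e^2},\qquad \rho=\sum_{k=1}^K\rho_k. \tag{1}$$

We call $K-\rho$ the loss. In a one-factor model, Assumption 2 implies that the $m$ largest squared loadings sum to at least $m$, so the loss is at most $1/(1+\gamma)$.

Let $\mu$ be a finitely supported distribution on $\mathbb R^K$. We call $\Lambda$ a *$\mu$-panel* if its rows lie in the support of $\mu$ and every support point occurs at least $m$ times. Independent draws from $\mu$ give a $\mu$-panel with probability tending to one. If $\mu$ has rational probabilities and identity second moment, some $\mu$-panels satisfy Assumption 2 exactly.

## 3 Theoretical Results

### 3.1 A Lower Bound for All Rotations

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $m\ge1$ and $L\ge\log_2K$ be integers. Fix a rule, assume the corresponding condition, and define $s$ by the table.*

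| Rule | Condition | $s$ |
|---|---|---|
| I | $L\le cK$ | $1$ |
| II | $L\le cK/(m^3\log K)$ | $m$ |
| III | $L^2\le cK/(m^3\log K)$ | $m$ |

*Then there is a finitely supported distribution $\mu$, with rational probabilities and $\mathbb E_\mu\lambda\lambda^\top=I_K$, such that for every $\mu$-panel, every orthogonal $P$ and every $W$ allowed by the rule,*

$$\nu_k\le m4^{-L}\quad\text{and}\quad\rho_k\le\gamma4^{-L}\qquad\text{for all }k\le\Big\lceil\frac{cK}{sL}\Big\rceil .$$

*The same holds for every oblique $P$ with unit columns and smallest singular value at least $1/K$.*

The theorem covers unrotated loadings, varimax, and a rotation chosen with full knowledge of the model. The loss is not caused by sparsity itself, as the classical maximal-volume argument shows.

**Proposition 1.** *If $\mathbb E_\mu\lambda\lambda^\top=I_K$, every $\mu$-panel contains $K$ disjoint equally weighted portfolios of $m$ units with $K-\rho\le K/\gamma$.*

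### 3.2 A Rotation That Nearly Attains the Bound

Let $\|x\|_{(m)}$ be the Euclidean norm of the $m$ entries of $x$ that are largest in absolute value. Define the *pivoted rotation* by letting $v_j$ maximize $\|\Lambda v\|_{(m)}$ over unit vectors orthogonal to $v_1,\dots,v_{j-1}$. The next theorem adapts the usual analysis of pivoted QR.

**Theorem 2.** *Under Assumption 2, hard thresholding after the pivoted rotation satisfies, for any tie-breaking,*

$$K-\rho\le\min\Big\{\frac{K\log(1+K)}{\log(1+\gamma)},\ \frac{4^K}{3\gamma}\Big\}.$$

For each rule, define the worst-case loss of the best rotation by

$$\mathcal R(K,m,\gamma)=\sup_\Lambda\ \inf_{P,W}\ (K-\rho).$$

The supremum runs over all $N$ and all $\Lambda$ satisfying Assumption 2. The infimum runs over orthogonal $P$ and the weights allowed by the rule. Clearly $\mathcal R_{\rm III}\le\mathcal R_{\rm II}\le\mathcal R_{\rm I}$.

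**Corollary 1.** *There are absolute constants $c_1>0$ and $K_0$ such that, for $K\ge K_0$ and every $m$,*

$$\frac{c_1K}{\log\gamma}\le\mathcal R_{\rm I}\le\frac{K\log(1+K)}{\log\gamma}\qquad\text{if }K\le\gamma\le2^{c_1K},$$

$$\frac{2^{c_1K}}{2\gamma}\le\mathcal R_{\rm I}\le\frac{4^K}{3\gamma}\qquad\text{if }\gamma\ge2^{c_1K}.$$

*For $\gamma\ge K$, the lower bound $c_1K/(m\log\gamma)$ holds for $\mathcal R_{\rm II}$ if $m^3\log K\log\gamma\le c_1K$, and for $\mathcal R_{\rm III}$ if $m^3\log K\log^2\gamma\le c_1K$.*

In particular, for fixed $m$, none of the three rules admits a guarantee of the form $\mathrm{poly}(K)/\gamma^a$ with $a>0$.

**Remark.** The rotation theorem of Pelger and Xiong also screens the units. It admits only those whose other loadings are less than a fraction $a$ of their main loading, and it is informative when $a(2+a(K-2))\sqrt{K(K-1)}<1$. Theorem 1 does not cover this variant, but such units need not exist. For $K\ge3$, take loadings along $K-2$ coordinate axes and along three directions at $120^\circ$ in the remaining plane. Any $K$ units include two whose loadings have absolute cosine at least $1/2$. Units admitted for different factors have absolute cosine at most $a(2+a(K-2))<1/2$.

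### 3.3 Estimated Loadings

Now fix $K,m,L$ and $\sigma_e$, and let $N,T\to\infty$ with $(\log N)/T\to0$. The loadings are independent draws from $\mu$. Factors and errors are jointly Gaussian, independent over time, and independent of the loadings. Let $\hat\Lambda$ be any estimator such that

$$\max_i\|\hat\lambda_i-H\lambda_i\|=o_p(1)\quad\text{for some random orthogonal }H. \tag{2}$$

For principal components, Theorem 1 in the arXiv version of Pelger and Xiong (2018) gives the rate $O_p(N^{-1/2}+N^{1/4}T^{-1/2})$ with an invertible $H$. The normalization $\hat\Lambda^\top\hat\Lambda/N=I_K$ forces $HH^\top\to I_K$ in probability when this rate vanishes. Hence (2) holds if $\sqrt N/T\to0$.

**Theorem 3.** *Let $\hat W$ be computed from $\hat\Lambda$ and any data-dependent orthogonal rotation. Suppose that one of the following holds:*

* *Rule I is used and $m=1$;*
* *Rule II is used and $\|(\hat W^\top\hat W)^{-1}\|=O_p(1)$;*
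* *Rule III is used.*

*Assume the conditions of Theorem 1 for that rule, and let $\mu$ be the distribution constructed in its proof. Then at least $\lceil cK/(sL)\rceil$ squared sample canonical correlations between $F_t$ and $\hat W^\top X_t$ are at most $\gamma4^{-L}+o_p(1)$.*

If $\hat W$ has rank below $K$, the missing correlations are counted as zero.

## 4 Conclusion

Selecting the largest loadings always works for one factor. For many factors, a guarantee near $K/\gamma$ needs a further condition, even when the rotation is optimal. Under Rule I the best unconditional guarantee improves only logarithmically in $\gamma$, from $\gamma=K$ until $\gamma$ is exponential in $K$.

These are worst-case results. Our constants are very small, and the examples use rare units with very large loadings. They do not contradict the good performance reported for five or eight factors. Two gaps remain. The bounds in the first range of Corollary 1 differ by a factor $\log K$. For Rules II and III we have not determined the optimal dependence on $m$, and we prove no lower bound when $m^3$ is comparable to $K$ or larger.

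## Appendix

Norms are Euclidean or operator norms unless indicated, and $[n]=\{1,\dots,n\}$. In Sections A.1–A.4 we set

$$d=\Big\lfloor\frac K{L+1}\Big\rfloor,\qquad r=\Big\lfloor\frac{d}{2^{32}s}\Big\rfloor,\qquad n=d^8,\qquad\varepsilon=2^{-7L},\qquad\theta^2=\frac1{1280s}.$$

Taking $c$ small makes $K$ and $d/s^2$ larger than any given absolute constant. In particular,

$$d>640s^2,\qquad r\ge2,\qquad r\ge2^{-35}K/(sL).$$

Split $\mathbb R^K$ into blocks of dimensions $d_0,\dots,d_L\in\{d,d+1\}$, and write $y=(y_0,\dots,y_L)$.

### A.1 A Mixing Matrix

**Lemma 1.** *There is a nonnegative $n\times n$ matrix $M$ with row sums $1/2$ and the following property. For all $S,S'\subset[n]$ of size at most $4ds$, there is $S''\subset S'$ with $|S'\setminus S''|\le d/4$ such that*

$$\|(M^\top w)_{[n]\setminus S}\|\ge\theta\|w\|\quad\text{for every }w\text{ supported on }S''.$$

*Proof.* Put $\kappa=160s$ and $b=4ds$, so that $(b\kappa)^2<\sqrt n$. Each row draws $\kappa$ independent uniform column indices, and each draw adds $1/(2\kappa)$ to the corresponding entry.

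Fix $b$ rows. The probability that at least $2b$ of their draws repeat an earlier value is at most

$$\binom{b\kappa}{2b}\Big(\frac{b\kappa}n\Big)^{2b}\le\Big(\frac{(b\kappa)^2}n\Big)^{2b}<n^{-b}.$$

So there is an outcome in which every set of at most $b$ rows has fewer than $2b$ repeats. Fix such an outcome.

Call a draw from a row of $S'$ spoiled if its value lies in $S$ or is shared with another draw from $S'$. At most $4b$ draws share a value, and at most $b$ others lie in $S$. Hence at most $5b/(\kappa/2)=d/4$ rows have more than $\kappa/2$ spoiled draws. Let $S''$ consist of the other rows of $S'$.

Each unspoiled draw of row $a$ gives its own coordinate of $M^\top w$ outside $S$, equal to $w_a/(2\kappa)$. The squared norm is thus at least $\|w\|^2/(8\kappa)=\theta^2\|w\|^2$. ∎

### A.2 Growth Across Layers

Given matrices $G_\ell\in\mathbb R^{n\times d_\ell}$, define linear maps $A_\ell:\mathbb R^K\to\mathbb R^n$ by

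$$A_0y=G_0y_0,\qquad A_\ell y=MA_{\ell-1}y+G_\ell y_\ell. \tag{3}$$

Consider vectors $w_j=(w_j^0,\dots,w_j^L)\in(\mathbb R^n)^{L+1}$, $j\in[K]$, each with at most $s$ nonzero entries. The *level* of $w_j$ is the largest $\ell$ with $w_j^\ell\ne0$, and is zero if $w_j=0$. Let $k_\ell$ be the number of vectors of level $\ell$. We call $(w_1,\dots,w_K)$ a *design* if it meets the quotas

$$g_\ell:=\sum_{\ell'>\ell}(d_{\ell'}-k_{\ell'})\ge0,\qquad \ell=0,\dots,L. \tag{4}$$

The equations of a design omit layer zero:

$$\sum_{\ell=1}^L\langle w_j^\ell,A_\ell y\rangle=0,\qquad j\in[K]. \tag{5}$$

**Lemma 2.** *For any family of at most $2^{Lr^2}$ designs, there are $G_0,\dots,G_L$, with all singular values in $[\sqrt n/4,2\sqrt n]$, such that the following holds. For each design in the family, the solutions of (5) contain an $r$-dimensional subspace on which $\|y_0\|\le\varepsilon\|y_L\|$.*

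*Proof.* Let the $G_\ell$ have independent standard Gaussian entries. Fix a design, and let $\mathcal F$ be the event that it has no such subspace. We show that $\mathbb P(\mathcal F)\le2^{-2Lr^2}$.

*Step 1: Dimensions.* Let $\mathcal Y_\ell$ be the space of $(y_0,\dots,y_\ell)$ that satisfy the equations of level at most $\ell$ and have $y_0$ supported on its first $2r$ coordinates. Let $\mathcal Z_\ell$ be the subspace where $y_0=0$. Counting unknowns and equations gives

$$\dim\mathcal Y_L\ge2r,\qquad\dim\mathcal Z_L\ge\dim\mathcal Z_\ell+g_\ell.$$

On $\mathcal F$ we have $\dim\mathcal Z_L<r$. Hence $\dim\mathcal Z_\ell<r$ and $g_\ell<r$ for all $\ell$. Unless $\mathcal F$ is empty, the design therefore has two deterministic properties for each $\ell\ge1$:

* $k_\ell=d_\ell+g_\ell-g_{\ell-1}\le2d$.
* The vectors $w_j^\ell$, for $w_j$ of level $\ell$, span at least $d_\ell-r$ dimensions. Otherwise the vectors supported on block $\ell$ would already give $\dim\mathcal Z_\ell\ge r$.

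We assume both properties from now on.

*Step 2: A potential.* Fix $I\subset[2r]$ with $|I|=r$, and let $\xi_1(y),\dots,\xi_r(y)$ be the coordinates of $y_0$ in $I$. Define

$$\mathcal N_\ell^i=\{y\in\mathcal Y_\ell:\xi_{i+1}(y)=\dots=\xi_r(y)=0\},\qquad 0\le i\le r,$$

$$\delta_{\ell,i}=\inf\{\|y_\ell\|:y\in\mathcal N_\ell^i,\ \xi_i(y)=1\},\qquad 1\le i\le r.$$

Let $\Omega_\ell$ be the event that all $\delta_{\ell,i}$ are finite and $\dim\mathcal Z_{\ell'}<r$ for all $\ell'\le\ell$. Truncating a solution gives a solution, so $\Omega_\ell\subset\Omega_{\ell-1}$. Set

$$\Phi_\ell=\prod_{i=1}^r\delta_{\ell,i}^{-2r}\ \text{ on }\Omega_\ell,\qquad\Phi_\ell=0\ \text{ otherwise}.$$

Then $\Phi_0=1$.

On $\mathcal F$, the quadratic form $\|y_0\|^2-\varepsilon^2\|y_L\|^2$ on $\mathcal Y_L$ has fewer than $r$ nonpositive eigenvalues. It is therefore positive definite on some $r$-dimensional subspace, on which $y\mapsto y_0$ is injective.

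Take a basis of this subspace. Let $I$ index an $r\times r$ minor of largest absolute value in the $2r\times r$ matrix of its initial blocks. By Cramer's rule, the subspace has a basis $y^{(1)},\dots,y^{(r)}$ with $\xi_{i'}(y^{(i)})=\mathbf 1\{i=i'\}$ and $\|y_0^{(i)}\|_\infty\le1$. Thus $\delta_{L,i}^2\le\|y_L^{(i)}\|^2\le2r/\varepsilon^2$. We conclude that

$$\text{on }\mathcal F,\qquad\Phi_L\ge\big(\varepsilon^2/(2r)\big)^{r^2}\ \text{ for at least one }I. \tag{6}$$

*Step 3: Unused randomness.* Fix $I$ again. Put $S_0=\emptyset$. For $\ell\ge1$, let $S_\ell$ be the union of the supports of $w_j^\ell$ over the $w_j$ of level $\ell$ or $\ell+1$. Then $|S_\ell|\le4ds$.

Let $\mathcal H_\ell$ be the $\sigma$-field generated by $G_0,\dots,G_{\ell-1}$ and the rows of $G_\ell$ in $S_\ell$. It determines $\mathcal Y_\ell$ and $\Phi_\ell$. We claim that

$$\mathbb E[\Phi_\ell\mid\mathcal H_{\ell-1}]\le2^{-18r^2}\Phi_{\ell-1}. \tag{7}$$

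Condition on $\mathcal H_{\ell-1}$. We may assume that $\Omega_{\ell-1}$ holds, so that $\dim\mathcal Y_{\ell-1}\le3r$. By induction we may also assume $\Phi_{\ell-1}<\infty$.

By Step 1, there are $d_\ell-r$ fixed linear combinations of the level-$\ell$ vectors whose layer-$\ell$ parts are orthonormal. Let these parts be the columns of $O$. They are supported on $S_\ell$. Every $y\in\mathcal Y_\ell$ satisfies

$$\Gamma y_\ell=-B(y_0,\dots,y_{\ell-1}),\qquad\Gamma=O^\top G_\ell, \tag{8}$$

where

$$By=O^\top MQG_{\ell-1}y_{\ell-1}+B_0y.$$

Here $Q$ is the coordinate projection onto $[n]\setminus S_{\ell-1}$. The linear map $B_0$ collects the remaining terms. These involve only $G_0,\dots,G_{\ell-2}$ and the rows of $G_{\ell-1}$ in $S_{\ell-1}$, so $B_0$ is fixed under our conditioning. The matrix $\Gamma$ is standard Gaussian of size $(d_\ell-r)\times d_\ell$ and is independent of $G_0,\dots,G_{\ell-1}$.

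Apply Lemma 1 with $S=S_{\ell-1}$ and $S'=S_\ell$. The vectors $z$ with $Oz$ supported on $S''$ form a subspace of dimension

$$q\ge d-r-d/4\ge d/2+5r.$$

On this subspace $\|QM^\top Oz\|\ge\theta\|z\|$. It therefore has a basis matrix $\Psi$ with $\|\Psi\|\le1/\theta$ such that $QM^\top O\Psi$ has orthonormal columns. Consequently,

$$\Psi^\top By=Zy_{\ell-1}+\Psi^\top B_0y,$$

where $Z$ is a standard Gaussian $q\times d_{\ell-1}$ matrix independent of $\mathcal H_{\ell-1}$.

*Step 4: The right side of (8) is large.* Let $\beta_i$ and $\beta_i'$ be the minima of $\|By\|$ and $\|\Psi^\top By\|$ over $y\in\mathcal N_{\ell-1}^i$ with $\xi_i(y)=1$. Then $\beta_i\ge\theta\beta_i'$.

Let $z$ attain $\delta_{\ell-1,i}$. Its last block $z_{\ell-1}$ is orthogonal to the space of last blocks of $\mathcal N_{\ell-1}^{i-1}$. Condition on the restriction of $Z$ to that space. This determines $\beta_1',\dots,\beta_{i-1}'$ and the subspace $\Psi^\top B\mathcal N_{\ell-1}^{i-1}$, which has dimension at most $3r$.

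The vector $Zz_{\ell-1}$ remains $N(0,\delta_{\ell-1,i}^2I_q)$, and $\beta_i'$ is the distance of a fixed translate of it from that subspace. A noncentral chi-square variable stochastically dominates the central one. Hence $(\beta_i')^2$ conditionally dominates $\delta_{\ell-1,i}^2\chi^2_{q-3r}$.

For $u>2r$ we have $\mathbb E(\chi_u^2)^{-r}=\prod_{j=1}^r(u-2j)^{-1}\le(u-2r)^{-r}$. Successive conditioning gives

$$\mathbb E\Big[\prod_i\beta_i^{-2r}\,\Big|\,\mathcal H_{\ell-1}\Big]\le(\theta^2d/2)^{-r^2}\Phi_{\ell-1}. \tag{9}$$

In particular, all $\beta_i$ are positive almost surely.

*Step 5: Solving (8).* Condition on $G_0,\dots,G_{\ell-1}$ and put $\mathcal B_i=B\mathcal N_{\ell-1}^i$. Since $\beta_i>0$, the space $\mathcal B_{i-1}$ has codimension one in $\mathcal B_i$. Let $o_i\in\mathcal B_i$ be a unit vector orthogonal to $\mathcal B_{i-1}$.

The space $V_i=\{x:\Gamma x\in\mathcal B_i\}$ almost surely has dimension $r+\dim\mathcal B_i\le4r$. Let $\zeta_i$ be the length of the projection of $\Gamma^\top o_i$ onto $V_i$.

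Suppose $y\in\mathcal N_\ell^i$ and $\xi_i(y)=1$. By (8), $y_\ell\in V_i$ and $|\langle\Gamma^\top o_i,y_\ell\rangle|=\beta_i$. Therefore $\delta_{\ell,i}\ge\beta_i/\zeta_i$.

The restriction of $\Gamma^\top$ to $\mathcal B_i^\perp$ determines $V_i$ and $\zeta_{i+1},\dots,\zeta_r$, and is independent of $\Gamma^\top o_i$. Given this restriction, $\zeta_i^2$ is chi-square with at most $4r$ degrees of freedom. Since $\mathbb E(\chi_u^2)^r\le(u+2r)^r$, successive conditioning gives $\mathbb E\prod_i\zeta_i^{2r}\le(6r)^{r^2}$. Together with (9), this proves (7), because

$$\frac{12r}{\theta^2d}=\frac{15360\,sr}{d}\le2^{-18}.$$

*Step 6: Union bound.* There are at most $4^r$ sets $I$, and $2r\le K\le2^L$. By (6), (7) and Markov's inequality,

$$\mathbb P(\mathcal F)\le4^r\big(2r\,\varepsilon^{-2}\,2^{-18L}\big)^{r^2}\le4^r2^{-3Lr^2}\le2^{-2Lr^2}.$$

So the probability that some design in the family fails is at most $2^{-Lr^2}<2^{-(L+1)}$.

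With probability at least $1-2e^{-u^2/2}$, all singular values of $G_\ell$ lie within $\sqrt{d_\ell}+u$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=\sqrt n/4$. By independence, all $L+1$ matrices have the required singular values with probability at least $2^{-(L+1)}$. Some outcome therefore has both properties. ∎

### A.3 The Loading Distribution

Let the $G_\ell$ have singular values as in Lemma 2. Then $\|x\|/4\le\|G_\ell x\|_\infty\le2\sqrt n\|x\|$. Put $h(y)=\max_\ell\|A_\ell y\|_\infty$. Since $M$ has row sums $1/2$, (3) gives

$$\|A_\ell y\|_\infty\le\tfrac12h(y)+2\sqrt n\|y_\ell\|,\qquad\|y_\ell\|\le6h(y). \tag{10}$$

As $L+1\le K$, it follows that

$$\frac{\|y\|}{6\sqrt K}\le h(y)\le4\sqrt n\|y\|. \tag{11}$$

Set $R=50K^2\sqrt n$ and $R_\ell=18KR^{L-\ell}$. Let $D$ multiply block $\ell$ by $R_\ell$. Define the *layer vectors* $\lambda_{\ell,a}\in\mathbb R^K$ by

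$$\langle\lambda_{\ell,a},v\rangle=(A_\ell Dv)_a,\qquad 0\le\ell\le L,\quad a\in[n].$$

We call $(\ell,a)$ the label of this vector. If a vector has several labels, we fix one.

Let $\Sigma_1$ be the average of the matrices $\lambda_{\ell,a}\lambda_{\ell,a}^\top$. Choose a rational $\alpha\in(0,1/2]$ with $\alpha\Sigma_1\preceq I_K$, and put $\Sigma_2=(I_K-\alpha\Sigma_1)/(1-\alpha)$. The distribution $\mu$ spreads mass $\alpha$ uniformly over the $\lambda_{\ell,a}$, and mass $1-\alpha$ uniformly over the $K$ columns of $\sqrt K\,\Sigma_2^{1/2}$. Its second moment is $I_K$. The added columns have length at most $\sqrt{2K}$.

**Lemma 3.** *Let $P=(v_1,\dots,v_K)$ have unit columns and smallest singular value at least $1/K$. For each $j$, choose any support points $\lambda$ with $|\langle\lambda,v_j\rangle|\ge\frac34h(Dv_j)$. Then all chosen points are layer vectors. For each $\ell\ge1$, at most $d_\ell+\dots+d_L$ indices $j$ have a chosen point in layer $\ell$ or higher.*

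*Proof.* By (11), $h(Dv_j)\ge3\sqrt K$, which excludes the added columns.

Suppose $j$ has a chosen point in layer $\ell'\ge\ell$, and put $y=Dv_j$. By (10), $h(y)\le8\sqrt n\|y_{\ell'}\|\le8\sqrt nR_\ell$. By (11), the part of $v_j$ in the blocks below $\ell$ has length at most

$$\frac{\|y\|}{R_{\ell-1}}\le\frac{48\sqrt{Kn}}R<K^{-3/2}.$$

Suppose there were more than $d_\ell+\dots+d_L$ such columns. Some combination of them, with a unit coefficient vector, would vanish on blocks $\ell,\dots,L$. Its length would be less than $\sqrt K\cdot K^{-3/2}=1/K$, a contradiction. ∎

### A.4 Proof of Theorem 1

In a $\mu$-panel every support point occurs at least $m$ times. Each unit selected for factor $j$ thus has $|\langle\lambda_i,v_j\rangle|=h(Dv_j)$. Let $w_j^\ell(a)$ be the sum of the weights $W_{ij}$ over the units with label $(\ell,a)$.

By Lemma 3, these vectors meet the quotas (4). Each has at most $m$ nonzero entries, and exactly one under Rule I. They form a design. Reordering the $w_j$ or multiplying them by nonzero scalars does not change the solutions of (5).

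Suppose the conclusion of Lemma 2 holds for this design. Let $y$ lie in the resulting subspace, and put $v=D^{-1}y$. Let $\phi$ be $\Lambda v$ restricted to the at most $mK$ selected units. Write $\phi=\phi^0+\phi^+$, where $\phi^0$ is the part in layer zero. The equations (5) say that $W^\top\phi^+=0$. Since $\|y_0\|\le\varepsilon\|y_L\|\le18K\varepsilon\|v\|$,

$$\|\Pi_W\Lambda v\|\le\|\phi^0\|\le2\sqrt{mKn}\,\|y_0\|\le36K\sqrt{mKn}\,\varepsilon\|v\|. \tag{12}$$

It remains to choose, before the $G_\ell$, a suitable family of at most $2^{Lr^2}$ designs. We use $Lr^2\ge2^{-70}K^2/(s^2L)$, $n\le K^8$, and the fact that there are at most $nK$ labels.

*Rule I.* Take one design for each multiset of $K$ coordinate vectors that satisfies (4). There are at most $\binom{2nK}K\le(6n)^K$ of these. Since $K\le4Ld$, the binary logarithm of this number is at most $4Ld\log_2(6d^8)$. This is at most $Lr^2$ once $d$ is large.

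*Rule II.* Up to scale, each $w_j$ is a sum of $m$ signed coordinate vectors. Take all designs of this form. There are at most $(2nK)^{mK}$, and the logarithm of this number is $O(mK\log K)$. The condition for Rule II makes the family small enough.

*Rule III.* Place the selected units in $mK$ slots, some possibly unused. A *pattern* consists of a label for each slot and $K$ sets of $m$ slots, obeying the quotas of Lemma 3. There are at most $(nK\cdot mK)^{mK}$ patterns. A weight matrix with a given pattern has $mK$ free entries.

Put $\eta=\varepsilon R^{-L}$. For each pattern we choose representative weight matrices so that every $W$ has a representative $W'$ with $\|\Pi_W-\Pi_{W'}\|\le\eta$. We use Warren's bound in the following form: $p$ real polynomials of degree at most $b$ in $u$ variables, with $p\ge u\ge2$, have at most $(50bp/u)^u$ sign vectors in $\{-,0,+\}^p$ (Matoušek, 2002, Theorem 6.2.1).

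Fix one of the $2^K$ sets of columns, and consider those $W$ for which these columns are a basis of the column space. The entries of $\Pi_W$ are ratios $f_{ii'}/f$ of polynomials of degree at most $2K$, where $f>0$ is the Gram determinant. Let $\tau$ run over a grid in $[-1,1]$ that contains both endpoints, has mesh at most $\eta/(mK)$, and has at most $4mK/\eta$ points.

If two matrices give the same signs to all polynomials $f_{ii'}-\tau f$, their projections differ by at most $\eta$. Choosing one matrix for each sign vector that occurs gives at most

$$2^K\big(400K(mK)^2/\eta\big)^{mK}$$

representatives per pattern.

Our family consists of the designs of all representatives. Since $m\le K$ and $\log(1/\eta)=O(L\log K)$, the logarithm of its size is $O(mKL\log K)$. The condition for Rule III makes it small enough.

Given $W$, apply (12) to its representative $W'$. By (11), replacing $W'$ by $W$ adds at most

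$$\eta\|\phi\|\le\eta\sqrt{mK}\cdot4\sqrt n\,R_0\|v\|=72K\sqrt{mKn}\,\varepsilon\|v\|.$$

*Conclusion.* For $K$ large, $108K\sqrt{Kn}\le108K^{11/2}\le K^6\le2^{6L}$. Under each rule we therefore have

$$\|\Pi_W\Lambda v\|\le2^{-L}\sqrt m\,\|v\|$$

on an $r$-dimensional subspace. By the min-max principle, $\nu_r\le m4^{-L}$. Equation (1) and $r\ge2^{-35}K/(sL)$ complete the proof. ∎

### A.5 Proof of Proposition 1

Let the columns of $V$ be $K$ support points that maximize $|\det V|$. By Cramer's rule, $\|V^{-1}\lambda\|_\infty\le1$ on the support. Hence $\|V^{-1}\|_F^2=\mathbb E_\mu\|V^{-1}\lambda\|^2\le K$.

Let portfolio $j$ hold $m$ units whose loading is column $j$ of $V$. Then $J=mVV^\top$, and $K-\rho\le\sigma_e^2\operatorname{tr}J^{-1}\le K/\gamma$. ∎

### A.6 Proof of Theorem 2

Put $a_j=\|\Lambda v_j\|_{(m)}$. Assumption 2 gives $a_j^2\ge m$. Let $\Lambda_{(j)}$ consist of the rows selected for factor $j$. The matrix $P^\top\Lambda^\top W$ has entries

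$$v_i^\top\Lambda_{(j)}^\top\Lambda_{(j)}v_j/a_j .$$

Its diagonal entries are the $a_j$. By Cauchy–Schwarz, the entries of row $i$ are at most $a_i$ in absolute value.

For a unit vector $v$ orthogonal to $v_1,\dots,v_{j-1}$,

$$\|\Lambda_{(j)}v\|\le\|\Lambda v\|_{(m)}\le a_j=\|\Lambda_{(j)}v_j\|.$$

Thus $v_j$ maximizes $\|\Lambda_{(j)}v\|$ over these vectors. The first-order condition shows that the entries with $i>j$ vanish.

We may therefore write $P^\top\Lambda^\top W=\Delta U$, where $\Delta=\operatorname{diag}(a_j)$ and $U$ is unit upper triangular with entries in $[-1,1]$. In particular $W$ has full rank, and

$$P^\top JP=\Delta U(W^\top W)^{-1}U^\top\Delta.$$

Let $x_1,\dots,x_K$ be the eigenvalues of $U^{-\top}W^\top WU^{-1}$. Since $\Delta^2\succeq mI$, equation (1) gives

$$K-\rho\le\sum_k\frac{x_k}{x_k+\gamma}.$$

Back substitution shows that column $j$ of $U^{-1}$ has $\ell_1$ norm at most $2^{j-1}$. As $W$ has unit columns, $\sum_kx_k=\|WU^{-1}\|_F^2\le4^K/3$. This proves the second bound.

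By Hadamard's inequality,

$$\prod_k(1+x_k)=\det(U^\top U+W^\top W)\le(K+1)^K.$$

Moreover, $x/(x+\gamma)\le\min\{1,x/\gamma\}\le\log(1+x)/\log(1+\gamma)$, by concavity of the logarithm. Summing over $k$ proves the first bound. ∎

### A.7 Proof of Corollary 1

The upper bounds follow from Theorem 2. For the lower bounds, take a $\mu$-panel that satisfies Assumption 2.

For the bounds involving $\log\gamma$, use $L=\lceil\log_2\gamma\rceil$. The conditions of Theorem 1 hold if $c_1$ is small. Since $\gamma4^{-L}\le1/2$, the loss is at least $cK/(2sL)$.

For $\gamma\ge2^{c_1K}$, use $L=\lceil c_1K\rceil$, which lies between $\log_2K$ and $cK$ for large $K$. Then

$$K-\rho\ge\frac{\sigma_e^2}{\nu_1+\sigma_e^2}\ge\frac1{1+\gamma2^{-c_1K}}\ge\frac{2^{c_1K}}{2\gamma}.\qquad∎$$

### A.8 Proof of Theorem 3

With probability tending to one, $\Lambda$ is a $\mu$-panel and the error in (2) is at most $\sqrt K/4$. Let $v_1,\dots,v_K$ be the columns of $H^\top P$. Every unit selected for factor $j$ then satisfies

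$$|\langle\lambda_i,v_j\rangle|\ge h(Dv_j)-\sqrt K/2\ge\tfrac34h(Dv_j),$$

so Lemma 3 applies. For Rule III, and for Rule I with $m=1$, Section A.4 needs nothing else about the selection. Hence $\nu_r\le m4^{-L}$ for $\hat W$.

For Rule II, $\hat W=W^0+o_p(1)$, where $W^0$ has entries $\pm m^{-1/2}$ on the same selected sets. Up to scale, the design of $W^0$ belongs to the family of Section A.4. The condition on $(\hat W^\top\hat W)^{-1}$ gives $\|\Pi_{\hat W}-\Pi_{W^0}\|=o_p(1)$. At most $mK$ rows of $\Lambda$ are involved, and they are bounded. Hence $\nu_r\le m4^{-L}+o_p(1)$.

Finally, Gaussian tail bounds and a union bound show that the sample covariance matrix of $(F_t,e_t/\sigma_e)$ differs from the identity by $O_p(\sqrt{(\log N)/T})$, uniformly over its entries. Consider the span of the factors and any $mK$ errors. On all these spans simultaneously, sample and population variances agree up to a factor $1+o_p(1)$. All correlations within them thus agree up to $o_p(1)$. By the min-max principle, so do the canonical correlations. ∎
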